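# When Relaxing the Supervision Makes Inference Harder

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed supervision replaces each hard constraint on the latent variables by a finite penalty $\beta$, on the premise that lowering $\beta$ trades accuracy for tractability. We test this premise on the task with which Steinhardt and Liang introduced the method, translation from unordered supervision. Approximate inference under the exact supervision takes polynomial time. Under the relaxed supervision, we prove that it is NP-hard for every finite $\beta>\beta_c=\log(1+e^2)\approx2.13$, even if the model already ranks the correct word first at every position. Our hard instances belong to a class that we call one-sided, and on this class the constant is sharp: below $\beta_c$, Gibbs sampling mixes in polynomial time. For arbitrary instances, we give a polynomial-time algorithm whenever each penalty is either at most $\log2$ or infinite. Finally, among concave penalties on the word counts, only the linear one avoids a hard phase.

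## 1 Introduction

We study the computational effect of softening a supervision signal. For example, suppose that a model translates $x=abaa$ word by word into a latent sentence $z$, and we observe only the word counts $y=\{c:1,d:3\}$. Learning requires the posterior over $z$, in which the counts couple all positions. Steinhardt and Liang [1] propose to charge a penalty $\beta$ for each wrong count, and to raise $\beta$ toward $\infty$ as the model improves.

They measure tractability by the acceptance rate of a rejection sampler. This rate falls as $\beta$ grows, which suggests that exact supervision is the hardest case and that every relaxation helps. But the acceptance rate describes one algorithm. It leaves open whether the relaxed inference *problem* is easier than the one it replaces.

In this paper, we show that it can be much harder. As $\beta$ grows, inference is easy, then NP-hard, then easy again:

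| Instances | $\beta\le\log2$ | $\log2<\beta<\beta_c$ | $\beta_c<\beta<\infty$ | $\beta=\infty$ |
|---|---|---|---|---|
| one-sided | polynomial | polynomial | NP-hard | polynomial |
| arbitrary | polynomial | open | NP-hard | polynomial |

The last column follows from the approximation algorithm for the permanent [2]. The hardness comes from a choice that exists only after relaxation, namely which constraints to give up.

Section 2 defines the inference problem. Section 3 establishes the transition at $\beta_c$. Section 4 gives relaxations that are tractable on all instances, and Section 5 discusses earlier work. Proofs are in the appendix.

## 2 Framework

We use Example 2.2 of [1]. The model makes the words $z_1,\dots,z_L$ independent, with $p_\theta(z_i\mid x)\propto\exp(\theta_{x_i,z_i})$. The constraint $\mathbb T$ restricts each $z_i$ to the words present in $y$, which we number $1,\dots,k$. Let $p_i$ be the distribution of $z_i$ after this restriction, and let $p=\prod_ip_i$. Any $p_1,\dots,p_L$ can arise, with zeros corresponding to entries $\theta_{u,v}=-\infty$.

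An *instance* thus consists of $p$ and counts $y_1,\dots,y_k\ge1$ that sum to $L$. Let $N_j(z)$ count the occurrences of $j$ in $z$, and put $\mathbb S_j=[N_j=y_j]$. For $\beta\in[0,\infty]^k$, the relaxed posterior is

$$\mu_\beta(z)=\frac1{Z_\beta}\,p(z)\prod_{j:\,N_j(z)\ne y_j}e^{-\beta_j}.\tag1$$

A scalar $\beta$ means that all coordinates are equal. The normalizer $Z_\beta$ is the acceptance rate in [1]. The relaxed log-likelihood is $\log Z_\beta$ plus closed-form terms, and its gradient in $\theta$ is computed from the marginals of $\mu_\beta$.

**Definition 2.1.** Inference is *tractable* if a randomized algorithm, in time polynomial in the input size and $1/\epsilon$, estimates $Z_\beta$ within a factor $1\pm\epsilon$ with probability $3/4$ and, when $Z_\beta>0$, samples $\mu_\beta$ within total variation $\epsilon$. All $p_i(j)$ and $e^{-\beta_j}$ are rational.

**Definition 2.2.** An instance is *one-sided* if, for each word $j$, either $N_j\le y_j$ almost surely or $N_j\ge y_j$ almost surely under $p$.

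**Example 2.3** (One-way confusion). Let $y$ be the multiset of the correct translation, and split the vocabulary into classes $A$ and $B$. If every possible error replaces a word of $A$ by a word of $B$, the instance is one-sided.

**Expanding the relaxation.** Let $P(J)$ be the probability under $p$ that $\mathbb S_j=1$ for all $j\in J$. For finite $\beta$, put $\lambda_j=e^{\beta_j}-1$. Word $j$ contributes the factor $e^{-\beta_j}(1+\lambda_j\mathbb S_j)$ to (1), so

$$e^{\sum_j\beta_j}Z_\beta=\sum_{J\subseteq[k]}P(J)\prod_{j\in J}\lambda_j.\tag2$$

Each term of this sum is tractable by a standard reduction.

**Proposition 2.4.** *Inference is tractable when $\beta\in\{0,\infty\}^k$.*

## 3 Analysis

We now take a scalar $\beta$, write $\lambda=e^\beta-1$, and address two questions:

1. **Hardness:** Can the sum (2) be intractable although its terms are not?
2. **Sharpness:** At what $\beta$ does this begin?

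**Hardness.** Call an instance *accurate* if $y$ is the multiset of the image $z^*$ of $x$ under a one-to-one cipher, and $p_i(z_i^*)\ge2/3$ for all $i$.

**Theorem 3.1.** *For each $\beta\in(\beta_c,\infty)$ there is an $\epsilon_\beta>0$ such that the following tasks are NP-hard:*

*(a) computing $\log Z_\beta$ within $\pm\epsilon_\beta L$ on accurate one-sided instances;*

*(b) the same task on instances with $p_i(j)\ge\epsilon_\beta/k$ for all $i,j$;*

*(c) computing the marginals of $\mu_\beta$ within $\pm\epsilon_\beta$ on one-sided instances.*

In the instances built for (a), the exact posterior is the point mass at $z^*$, so the relaxation creates all of the difficulty. Part (b) shows that parameters of size $O(\log k)$ suffice. Part (c) rules out efficient sampling unless $\mathrm{NP}=\mathrm{RP}$.

The main idea is to confuse a group of words $A$ with a group $B$. Once most constraints on $B$ are satisfied, it is cheap to satisfy those on $A$, and conversely. When $\lambda>e^2$, this feedback produces two phases, one satisfying most constraints and one abandoning most. The phases serve as the two sides of a cut.

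**Sharpness.** The Gibbs sampler repeatedly resamples a uniformly chosen position given the others.

**Theorem 3.2.** *Fix $\beta<\beta_c$. On every one-sided instance, the Gibbs sampler started from $p$ is within total variation $\epsilon$ of $\mu_\beta$ after $L^{O_\beta(1)}\log(2/\epsilon)$ steps, and inference is tractable.*

The bound does not depend on the probabilities or the counts. To prove it, we follow the effect of deleting one constraint. If that constraint would hold with probability $q$ after its deletion, the deletion triggers at most $\frac{\lambda q}{1+\lambda q}\log\frac1q$ further changes in expectation. This number is below $1$ for all $q$ exactly when $\lambda<e^2$.

**Summary.** On one-sided instances, $\beta_c$ is the exact computational threshold. The guarantees of [1] remain valid, because their algorithm avoids parameters with a tiny acceptance rate. But its annealing path passes through a range of $\beta$ that is harder in the worst case than its destination. The cap $\beta=5$ in their experiments lies in that range.

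## 4 Relaxations with Efficient Inference

We next look for guarantees that hold for every model and every label. The one such guarantee in [1] is their constraint $\mathcal C_0$, which requires $\sum_j\beta_j\le\log\tau$ for a budget of $\tau$ samples. With equal penalties, it forces $\beta\le(\log\tau)/k$.

**Constraining the penalties.** The dependence on $k$ is unnecessary, and any subset of the constraints may also be imposed exactly.

**Theorem 4.1.** *Inference is tractable on all instances with $\beta\in([0,\log2]\cup\{\infty\})^k$.*

At $\beta=\log2$, the factor $1/(1-e^{-\beta})$ in the loss bound of [1, Proposition 3.1] equals $2$. Under $\mathcal C_0$ it is at least $k/\log\tau$.

Our algorithm runs a Markov chain on the set $J$ in (2), using permanents to compute its transitions. It mixes rapidly because exact supervision can create only limited correlation among the remaining counts:

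**Lemma 4.2.** *Suppose $P(J)>0$, and let $\nu$ be $p$ conditioned on $\mathbb S_j=1$ for all $j\in J$. For any functions $g_1,\dots,g_k$,*

$$\mathrm{Var}_\nu\Big[\sum_jg_j(N_j)\Big]\le2\sum_j\mathrm{Var}_\nu[g_j(N_j)].$$

**Changing the projections.** We can also give partial credit for nearly correct counts. Let $\ell:\mathbb N\to\mathbb R$ be concave and nondecreasing, with $\ell(0)=0$ and $\ell(1)=1$, and replace (1) by

$$\mu^\ell_\beta(z)=\frac1{Z_\beta^\ell}\,p(z)\exp\Big(-\beta\sum_j\ell(|N_j-y_j|)\Big).\tag3$$

These relaxations all fit the framework of [1]. Indeed, on $\{0,\dots,L\}$ the function $\ell$ is a nonnegative combination of the functions $\min(\cdot,m)$. Moreover, $\min(|c-c'|,m)$ is the number of projections $c\mapsto\lfloor(c+s)/m\rfloor$, $0\le s<m$, that separate $c$ from $c'$. The original relaxation is $\ell=\min(\cdot,1)$.

**Theorem 4.3.** *If $\ell$ is linear, inference for (3) is tractable for every $\beta$. Otherwise, for every sufficiently large finite $\beta$, there is an $\epsilon>0$ such that computing $\log Z_\beta^\ell$ within $\pm\epsilon L$ is NP-hard, even for models of full support.*

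Thus the threshold projections $[\mathrm{count}(y,j)\ge c]$, with equal penalties, give a path from $\beta=0$ to $\beta=\infty$ that is tractable throughout. Unless $\mathrm{NP}=\mathrm{RP}$, no other member of the family (3) does.

## 5 Related Work and Discussion

Softening a constraint is known to make some optimization problems harder. Linear systems over $\mathbb F_2$ are easy to solve, while nearest-codeword decoding is NP-hard [3]. In weakly supervised learning, earlier work gives exact inference for nested count potentials [4], avoids posterior inference through moments [5], and studies the hardness of gradients under logical supervision [6]. We know of no earlier complexity analysis of the relaxed posterior (1).

The closest mathematical work concerns ferromagnetic two-spin systems. If each random position in Example 2.3 has only one possible error, of probability $1-1/\gamma$, then (2) is such a system. For fixed $\gamma$, Guo and Lu [7] give an approximation scheme when $\lambda<\gamma^{\sqrt\gamma/(\sqrt\gamma-1)}$, and Liu, Lu and Zhang [8] prove #BIS-hardness for somewhat larger fields. Our constant $e^2$ is the limit of this expression as $\gamma\downarrow1$. Theorem 3.2 holds uniformly over all interaction strengths, and it allows positions with many outputs and repulsive interactions. Theorem 3.1 uses that repulsion to obtain NP-hardness.

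For general Lipschitz factors, Barvinok [9] obtains a zero-free region of radius $1/(3c\sqrt{r-1})$, where each factor reads $r$ variables and each variable enters $c$ factors. Here $r$ can equal $L$, whereas Theorem 4.1 gives a constant range and permits hard constraints. Recent algorithms for common bases of matroids [10, 11] cover log-concave weights on counts, and the easy half of Theorem 4.3 is a direct application of [11]. They do not cover (1), since the sequence $(\dots,1,1,1+\lambda,1,1,\dots)$ is not log-concave for any $\lambda>0$.

Several proof techniques are borrowed. Encoding cuts by two-phase gadgets follows Sly [12]. Theorem 3.2 uses a recursive coupling in the style of Chen and Gu [13], within the spectral independence framework [14, 15]. Lemma 4.2 combines the trail switching of Jerrum and Sinclair [16] and McQuillan [17] with the variance-drop argument for independent variables [18]. Theorem 4.1 relies on the mixing criterion of [19].

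We have not determined the threshold for arbitrary instances, where the range $\log2<\beta<\beta_c$ remains open. Our coupling needs each constraint to be a conjunction of conditions on single positions, which fails when a count can err in both directions. The algorithms of Section 4 also have high polynomial running times, and practical versions would be of interest.

## References

[1] J. Steinhardt and P. Liang. Learning with relaxed supervision. *NIPS*, 2015.

[2] M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *JACM*, 2004.

[3] E. Berlekamp, R. McEliece, and H. van Tilborg. On the inherent intractability of certain coding problems. *IEEE Trans. Inf. Theory*, 1978.

[4] D. Tarlow, K. Swersky, R. Zemel, R. Adams, and B. Frey. Fast exact inference for recursive cardinality models. *UAI*, 2012.

[5] A. Raghunathan, R. Frostig, J. Duchi, and P. Liang. Estimation from indirect supervision with linear moments. *ICML*, 2016.

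[6] J. Maene, V. Derkinderen, and L. De Raedt. On the hardness of probabilistic neurosymbolic learning. *ICML*, 2024.

[7] H. Guo and P. Lu. Uniqueness, spatial mixing, and approximation for ferromagnetic 2-spin systems. arXiv:1511.00493.

[8] J. Liu, P. Lu, and C. Zhang. The complexity of ferromagnetic two-spin systems with external fields. *RANDOM*, 2014.

[9] A. Barvinok. On the zeros of partition functions with multi-spin interactions. arXiv:2406.04179.

[10] OpenAI. Approximate counting of common bases of two matroids. Preprint, 2026.

[11] X. Chen and K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724.

[12] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

[13] Z. Chen and Y. Gu. Fast sampling of $b$-matchings and $b$-edge covers. *SODA*, 2024.

[14] N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*, 2020.

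[15] V. L. Alev and L. C. Lau. Improved analysis of higher order random walks and applications. *STOC*, 2020.

[16] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM J. Comput.*, 1989.

[17] C. McQuillan. Approximating Holant problems by winding. arXiv:1301.2880.

[18] M. Madiman and A. Barron. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Trans. Inf. Theory*, 2007.

[19] X. Chen, Z. Chen, Z. Chen, Y. Yin, and X. Zhang. Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406.

[20] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 2000.

## A Proofs for Section 2

*Proof of Proposition 2.4.* Let $J=\{j:\beta_j=\infty\}$ and $m=L-\sum_{j\in J}y_j$. Form an $L\times L$ matrix with $y_j$ copies of the column $(p_i(j))_i$ for each $j\in J$, and $m$ copies of the column $(\sum_{j\notin J}p_i(j))_i$. Its permanent is $P(J)\,m!\prod_{j\in J}y_j!$.

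By [2], we can approximate the permanent of a nonnegative matrix, and sample its weighted perfect matchings, in polynomial time. A matching determines $z_i$ except at positions matched to the last $m$ columns. We draw each of those from $p_i$ restricted to $[k]\setminus J$. ∎

## B Proofs for Section 3

We use the following hardness result [20]. There is a $\gamma_0>0$ such that, for cubic graphs on $K$ vertices, it is NP-hard to estimate the size of a maximum cut within $\pm\gamma_0K$. The same holds for the size of a maximum independent set.

### B.1 Hardness

*Proof of Theorem 3.1.* Put $c=2\log\lambda$. Since $\beta>\beta_c$, we have $c>4$.

**The instance.** We will choose a small rational $\eta>0$, a large integer $n$ with $\eta n$ integral, and a rational $c'$ close to $c$. All three depend only on $\beta$.

Given a cubic graph on $K$ vertices, create groups $A_v$ and $B_v$ of $n$ words each for every vertex $v$, and a group $R_e$ of $\eta n$ words for every edge $e$. The input contains each $A$-word $n$ times and every other word once. The cipher is the identity, and $y$ is the multiset of $z^*=x$. The model is as follows.

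- A word of $A_v$ is copied with probability $1-c'/n$, and otherwise becomes a uniform word of $B_v$.
- A word of $B_v$ is always copied.
- A word of $R_{uv}$ is copied with probability $2/3$, and otherwise becomes a uniform word of $B_u\cup B_v$.

For $n\ge3c'$, this instance is accurate and one-sided, and $L=(n^2+n+\frac32\eta n)K$.

**The normalizer.** In (2), let $s_v$ and $t_v$ be the fractions of $A_v$ and $B_v$ that lie in $J$. The constraints in $J$ hold exactly when every word of $J$ is copied at all its positions and no error lands in $J$. The positions of $A_v$ therefore contribute

$$(1-c'/n)^{n^2s_v}(1-c't_v/n)^{n^2(1-s_v)}=\exp\big(-c'n\,\omega(s_v,t_v)+O(1)\big),$$

where $\omega(s,t)=s+t-st$. After summing over its membership in $J$, each word of $R_{uv}$ contributes $\exp\chi(t_u+t_v)$, where

$$\chi(t)=\log\big(\tfrac23\lambda+1-\tfrac t6\big).$$

Let $H$ be the binary entropy in nats, and define

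$$\Phi(s,t)=H(s)+H(t)+(s+t)\log\lambda-c\,\omega(s,t),$$

$$\Psi=h\sum_v\omega(s_v,t_v)+\sum_{uv}\chi(t_u+t_v),$$

where $h>0$ is a constant fixed below. Take $c'$ within $1/n$ of $c-\eta h$. There are $(n+1)^{2K}$ possible lists of fractions, and $\log\binom n{sn}=nH(s)+O(\log n)$. Hence

$$\frac{\beta k+\log Z_\beta}n=\max_{s,t\in[0,1]^K}\Big[\sum_v\Phi(s_v,t_v)+\eta\Psi\Big]+O\Big(\frac{K\log n}n\Big).\tag4$$

The error term also covers rounding the fractions to multiples of $1/n$. Its constant depends only on $\beta$, provided $\eta\le\min(1,1/h)$.

**Two phases.** Because $\log\lambda=c/2$,

$$\Phi(s,t)=\varphi(s)+\varphi(t)-\tfrac c2(s-t)^2-\tfrac c4,\qquad\varphi(s)=H(s)+\tfrac c2\big(s-\tfrac12\big)^2.$$

The function $\varphi$ is symmetric about $1/2$. Its second derivative $c-1/(s(1-s))$ is positive at $1/2$ and decreasing on $[1/2,1)$, and $\varphi'(s)\to-\infty$ as $s\to1$. So $\varphi$ has exactly two maximizers $\frac12\pm\xi$, with $0<\xi<\frac12$. Consequently $\Phi$ attains its maximum $\Phi^*$ only at $s=t=\frac12\pm\xi$.

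Suppose that $s_v=t_v=\frac12+\xi\sigma_v$ with $\sigma\in\{\pm1\}^K$. Then $\omega(s_v,t_v)=\frac34-\xi^2+\xi\sigma_v$, and

$$\chi(t_u+t_v)=a_0-a_1(\sigma_u+\sigma_v)+a_2[\sigma_u\ne\sigma_v]$$

for constants $a_0,a_1,a_2$. Here $a_1>0$ because $\chi$ decreases. Also $a_2=\chi(1)-\frac12\chi(1+2\xi)-\frac12\chi(1-2\xi)>0$ because $\chi$ is strictly concave. The graph is cubic, so choosing $h=3a_1/\xi$ cancels the terms linear in $\sigma$. This leaves

$$\Psi=a_3K+a_2\,\mathrm{cut}(\sigma)$$

for a constant $a_3$.

**Choosing the constants.** The function $\Psi$ is $M$-Lipschitz in each pair $(s_v,t_v)$, with $M$ depending only on $\beta$. Let $d(s,t)$ be the distance to the nearer maximizer of $\Phi$. By compactness, we can choose $\eta$ so small that

$$\Phi^*-\Phi\ge\eta Md\quad\text{whenever}\quad d\ge\frac{a_2\gamma_0}{3M}.$$

Moving one pair to its nearer maximizer then lowers the bracket in (4) by at most $\eta a_2\gamma_0/3$. The maximum in (4) is therefore within $\eta a_2\gamma_0K/3$ of

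$$K\Phi^*+\eta a_3K+\eta a_2\,\mathrm{MaxCut}.$$

Choose $n$ so that the error term in (4) is also at most $\eta a_2\gamma_0K/3$. An estimate of $\log Z_\beta$ within $n\eta a_2\gamma_0K/4$ now determines $\mathrm{MaxCut}$ within $\gamma_0K$. The real constants are needed only to fixed precision. Since $L/K$ is constant, this proves (a).

**Parts (b) and (c).** Changing one position alters the penalty factor in (1) by a factor of at most $e^{2\beta}$. Replacing one $p_i$ by $(1-\delta)p_i+\delta\,\mathrm{Unif}[k]$ thus multiplies $Z_\beta$ by a number in $[1-\delta,1+\delta e^{2\beta}]$. Doing this at every position, with a small enough constant $\delta$, gives (b) after decreasing $\epsilon_\beta$.

For (c), note that $Z_\beta=p(z^*)/\mu_\beta(z^*)$ and

$$\mu_\beta(z^*)=\prod_i\mu_\beta(z_i=z_i^*\mid z_{<i}=z^*_{<i}).$$

Each factor is a posterior marginal of a one-sided instance and is at least $\frac23e^{-2\beta}$. Estimating these marginals to a small enough constant error solves (a). ∎

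### B.2 Sharpness

For the induction, we allow any number of positions, arbitrary integer targets $y_j$, and factors $1+\lambda_j\mathbb S_j$ with $0\le\lambda_j\le\lambda$. Restricting the support of a position preserves one-sidedness. Let $W$ be the Wasserstein distance for the Hamming metric, and put

$$\kappa=\sup_{0<q\le1}\frac{\lambda q\log(1/q)}{1+\lambda q}.$$

The maximum of $q(\log(1/q)-1)$ is $e^{-2}$, so for $\lambda<e^2$ the ratio is always below $1$. It is continuous and tends to $0$ as $q\to0$, so $\kappa<1$. Set $C=\kappa/(1-\kappa)$.

**Lemma B.1.** *Let $\mu$ be the posterior of a one-sided instance.*

*(i) Suppose position $i$ is not deterministic and $p_i(u)>0$. Let $\mu^{i\to u}$ be the law of the other positions given $z_i=u$. Let $\mu^{-i}$ be the posterior after deleting position $i$ and keeping the targets. Then $W(\mu^{i\to u},\mu^{-i})\le C$.*

*(ii) Let $\mu^\circ$ be the posterior after setting $\lambda_a=0$ for one word $a$. Then $W(\mu,\mu^\circ)\le C$.*

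*Proof.* We induct on the number of positions. With none, there is nothing to prove.

(i) Let $N'_j$ count word $j$ outside position $i$. If $N_j\ge y_j$ almost surely, then $N'_j\ge y_j$ almost surely, since $z_i\ne j$ is possible. If $N_j\le y_j$ almost surely, then $N'_j\le y_j$, and $N'_j\le y_j-1$ when $p_i(j)>0$. So $\mu^{-i}$ and $\mu^{i\to u}$ are both posteriors of smaller one-sided instances.

They differ only in the factor for word $u$, which is $1+\lambda_u[N'_u=y_u]$ in the first and $1+\lambda_u[N'_u=y_u-1]$ in the second. By the previous paragraph, one of these factors is almost surely $1$. Part (ii) for smaller instances now gives the claim.

(ii) Let $q=\mu^\circ(\mathbb S_a=1)$. If $q=0$, then $\mu=\mu^\circ$. Otherwise,

$$\mu=(1-w)\mu^\circ+w\,\mu^\circ(\cdot\mid\mathbb S_a=1),\qquad w=\frac{\lambda_aq}{1+\lambda_aq}.$$

Let $i_1,\dots,i_m$ be the positions with $0<p_i(a)<1$. Since $q>0$ and the instance is one-sided, $y_a$ is the smallest or the largest possible value of $N_a$. Hence $\{\mathbb S_a=1\}=E_1\cap\dots\cap E_m$, where $E_t=\{z_{i_t}\ne a\}$ in the first case and $E_t=\{z_{i_t}=a\}$ in the second.

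Put $\rho_t=\mu^\circ(\cdot\mid E_1,\dots,E_t)$ and $q_t=\rho_{t-1}(E_t)$, so that $\prod_tq_t=q$. Each $\rho_{t-1}$ is a one-sided posterior with $\lambda_a=0$, and therefore $\rho_{t-1}^{i_t\to a}=\rho_{t-1}^{-i_t}$. By (i) and the convexity of $W$, the laws $\rho_{t-1}(\cdot\mid E_t)$ and $\rho_{t-1}(\cdot\mid E_t^c)$ are within distance $1+C$, where the $1$ accounts for position $i_t$. It follows that

$$W(\rho_{t-1},\rho_t)\le(1-q_t)(1+C)\le(1+C)\log(1/q_t).$$

Summing over $t$ gives

$$W(\mu,\mu^\circ)\le w(1+C)\log(1/q)\le\kappa(1+C)=C.\qquad∎$$

*Proof of Theorem 3.2.* Condition on all but $m\ge2$ positions, and call the resulting one-sided posterior $\mu$. Its *local walk* moves from a pair $(i,u)$ to $(i',v)$, where $i'$ is a uniform free position other than $i$ and $v\sim\mu(z_{i'}\mid z_i=u)$. Suppose $\gamma_m$ bounds the second eigenvalue of every such walk. Alev and Lau [15] show that the Gibbs sampler then has spectral gap at least $\frac1L\prod_{m=2}^L(1-\gamma_m)$.

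The local walk is reversible. Functions of $i$ alone form an invariant subspace, with eigenvalues $1$ (once) and $-1/(m-1)$. Let $g$ be an eigenfunction orthogonal to this subspace, with eigenvalue $\gamma$. Choose $i,u,u'$ to maximize $g(i,u)-g(i,u')$, which is then positive. Subtracting the eigenvalue equations at $(i,u)$ and $(i,u')$ gives

$$|\gamma|\le\frac1{m-1}\sum_{i'\ne i}d_{\mathrm{TV}}\big(\mu(z_{i'}\mid z_i=u),\ \mu(z_{i'}\mid z_i=u')\big).$$

The sum is at most $W(\mu^{i\to u},\mu^{i\to u'})\le2C$, by Lemma B.1(i). Each term is also at most $1-e^{-2\beta}$, because every conditional law of $z_{i'}$ dominates $e^{-2\beta}p_{i'}$. We may thus take

$$\gamma_m=\min\Big\{\frac{2C}{m-1},\ 1-e^{-2\beta}\Big\},$$

which gives a gap of $\Omega_\beta(L^{-1-2C})$. The Gibbs sampler has nonnegative spectrum, and $p/\mu_\beta\le e^{\beta k}$ with $k\le L$. The mixing bound follows.

To estimate $Z_\beta$, multiply the ratios $Z_{t\beta/k}/Z_{(t-1)\beta/k}$ for $t=1,\dots,k$. Each is the mean under $\mu_{(t-1)\beta/k}$ of a variable with values in $[e^{-\beta},1]$, so polynomially many samples suffice. ∎

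## C Proofs for Section 4

*Proof of Lemma 4.2.* Draw $z,z'$ independently from $\nu$. For each $i$ with $z_i\ne z_i'$, draw an arc labelled $i$ from word $z_i$ to word $z_i'$. At each $j\in J$, the in-degree and out-degree have a common value $d_j$. Match the incoming arcs to the outgoing arcs uniformly at random, independently for each $j\in J$. Following the matchings partitions the arcs into closed trails and trails whose two ends lie outside $J$.

Let $\mathcal F$ record the unordered pairs $\{z_i,z'_i\}$ and the unordered matched pairs of labels at each $j\in J$. The outcomes compatible with $\mathcal F$ are obtained by choosing one of two directions for each trail. Every choice leaves $d_j$ incoming and $d_j$ outgoing arcs at $j\in J$, so both sentences still satisfy the constraints in $J$. Every choice also has the same probability,

$$\frac{\prod_ip_i(z_i)p_i(z'_i)}{P(J)^2\prod_{j\in J}d_j!}.$$

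Given $\mathcal F$, the directions are therefore independent uniform signs.

Let $D_j=g_j(N_j(z))-g_j(N_j(z'))$. This vanishes for $j\in J$, and otherwise depends only on the signs of trails with an end at $j$. Reversing all signs exchanges $z$ and $z'$, so $\mathbb E[D_j\mid\mathcal F]=0$.

Expand $D_j$ in the Fourier basis of the signs. For a nonempty set $T$ of trails, $\hat D_j(T)\ne0$ requires every trail in $T$ to have an end at $j$. This happens for at most two words $j$. By Parseval and Cauchy–Schwarz,

$$\mathbb E\Big[\Big(\sum_jD_j\Big)^2\,\Big|\,\mathcal F\Big]=\sum_{T\ne\emptyset}\Big(\sum_j\hat D_j(T)\Big)^2\le2\sum_j\mathbb E[D_j^2\mid\mathcal F].$$

Taking expectations and dividing by two proves the lemma. ∎

*Proof of Theorem 4.1.* We use Theorem 1.9 of [19], which states the following. Let $\pi$ have as its support a downward-closed family of subsets of $[k]$. For $J$ in this family, and elements $a\ne b$ that can each be added to $J$, define

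$$r_a=\frac{\pi(J+a)}{\pi(J)},\qquad M_{ab}=\frac{\pi(J+a+b)\,\pi(J)}{\pi(J+a)\,\pi(J+b)}-1,\qquad M_{aa}=0.$$

If $M\preceq\mathrm{Id}+(1-\delta)\,\mathrm{diag}(r)^{-1}$ for every non-maximal $J$, then the Gibbs sampler for $\pi$ has mixing time $O((1+r_{\max})(k/\delta)\log(1/\pi_{\min}))$.

Let $I=\{j:\beta_j=\infty\}$ and $F=\{j:0<\beta_j\le\log2\}$. If $P(I)=0$, which bipartite matching decides, then $Z_\beta=0$. Otherwise define

$$\pi(J)\propto P(I\cup J)\prod_{j\in J}\lambda_j,\qquad J\subseteq F.$$

Its support is downward closed. By the expansion used for (2), we obtain a sample of $\mu_\beta$ by drawing $J\sim\pi$ and then drawing $z$ from $p$ conditioned on the constraints in $I\cup J$. Proposition 2.4 handles the second step.

First suppose that $\lambda_j\le1-\delta$ on $F$. Fix $J$, let $\nu$ be the conditional law just described, and put $q_a=\nu(\mathbb S_a=1)$. Then $r_a=\lambda_aq_a\le1$, and $M_{ab}=\mathrm{Cov}_\nu[\mathbb S_a,\mathbb S_b]/(q_aq_b)$ for $a\ne b$. For any vector $v$, Lemma 4.2 gives

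$$v^\top Mv=\mathrm{Var}_\nu\Big[\sum_a\frac{v_a\mathbb S_a}{q_a}\Big]-\sum_av_a^2\frac{1-q_a}{q_a}\le\sum_av_a^2\frac{1-q_a}{q_a}\le(1-\delta)\sum_a\frac{v_a^2}{r_a}.$$

So the criterion applies, and $\log(1/\pi_{\min})$ is polynomial in the input size. Each transition needs one ratio $r_a$, which Proposition 2.4 estimates. For a run of $T$ steps, relative error and failure probability $O(\epsilon/T)$ per estimate change the output law by $O(\epsilon)$.

For general $\lambda_j\le1$, take $\delta=1/(2k)$ and sample with the parameters $(1-\delta)\lambda_j$. The correction factor $(1-\delta)^{-|J|}$ lies in $[1,2]$, so rejection sampling recovers $\pi$.

Finally, $Z_\beta=e^{-\sum_{j\in F}\beta_j}P(I)/\pi(\emptyset)$. Write $\pi(\emptyset)$ as a product over $a\in F$ of the probability that $a\notin J$, given that all earlier elements are absent. Each factor is a marginal of a distribution of the same form, and is at least $1/2$ because $r_a\le1$. Each can therefore be estimated by sampling. ∎

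*Proof of Theorem 4.3.* **Linear penalty.** Chen and Liu [11, Corollary C.21] give a fully polynomial randomized approximation scheme for the total weight of integer tables with prescribed margins, unary entry bounds, and a log-concave weight on each entry.

Take $k$ columns, each with sum $L$. For each position $i$, take a row with sum $1$ whose $j$th entry has weights $1$ and $p_i(j)$ at the values $0$ and $1$. Add a final row with sum $(k-1)L$ whose $j$th entry has weight $e^{-\beta|L-t-y_j|}$ at the value $t\in\{0,\dots,L\}$. All weights are log-concave. The last row is forced to be $(L-N_j)_j$, so the total weight is $Z_\beta^\ell$. Fixing a position gives another instance of the same problem, so we can also sample one position at a time.

**Nonlinear penalty.** Let $d_c=\ell(c+1)-\ell(c)$, and choose $c$ with $d_c>d_{c+1}$. Put $h=(d_c+d_{c+1})/2$ and $E(m)=\ell(c+m)-\ell(c)-hm$. By concavity,

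$$E(0)=E(2)=0,\qquad E(1)>0,\qquad E(3)<0.$$

Given a cubic graph on $K$ vertices, create a word for each vertex, a word for each edge, and $cK$ words that are never output. All targets equal $1$. Each vertex word is output deterministically by $c+1$ positions. Each edge $e=uv$ has one position, which outputs $u,v,e$ with probabilities proportional to $b,b,1$, where $b=\lceil e^{\beta(h+1)}\rceil$. The targets sum to $L=(c+\frac52)K$.

Let $m_v$ be the number of edge positions that output $v$. Up to a known constant and a rounding factor in $[1,2^{3K/2}]$, a sentence has weight $\exp(-\beta\sum_vE(m_v))$. The vertices with $m_v=3$ form an independent set. Conversely, every independent set arises in this way with $m_v=0$ elsewhere. There are $3^{3K/2}$ sentences, so if $\alpha$ is the independence number,

$$\log Z_\beta^\ell=\text{known constant}+\beta|E(3)|\,\alpha+\Delta,\qquad0\le\Delta\le\tfrac32K\log6.$$

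When $\beta|E(3)|\gamma_0>3\log6$, an estimate within $\epsilon L$ for a small constant $\epsilon$ determines $\alpha$ within $\gamma_0K$. Since $\ell$ is 1-Lipschitz, the smoothing used for Theorem 3.1(b) applies unchanged and gives models of full support. ∎
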